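\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{algorithm,algorithmic}
\usepackage[round]{natbib}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prb}{\mathbb{P}}

\title{Forced Exploration in Monte Carlo Tree Search:\\
The Optimal Regret Is a Compositional Root of the Logarithm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Monte Carlo tree search runs a separate bandit rule at every node of a tree. Its standard form, UCT, was stated to estimate the root value with bias $O(\log T/T)$ after $T$ simulations. The proof is known to be incomplete, and the repaired algorithms guarantee $O(T^{-1/2})$. We determine the best rate for this architecture. Let $H$ be the largest number of moves that one player makes on a path, and let $L_H$ be a function, constructed below, whose $H$-fold composition is the logarithm. For $H\ge2$ it grows faster than every power of $\log T$ and slower than every power of $T$. On every finite tree, regret $O(L_H(T))$ is attainable for all instances with returns in $[0,1]$, and no choice of node rules attains $o(L_H(T))$. If the reward scale is unknown, we characterize the attainable rates as well, and greedy play with forced exploration attains them. One schedule gives bias $T^{-1+o(1)}$ at all depths. We also show that the statement about UCT is false. Its worst-case bias decays like a power of the $(H-1)$-fold iterated logarithm.
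\end{abstract}

\section{Introduction}

Monte Carlo tree search (MCTS) plans by simulating paths from the root of a tree. Each node treats its children as the arms of a bandit, and treats the returns of the simulations that pass through it as rewards. The best known version is UCT \citep{kocsis2006}, which runs UCB1 \citep{auer2002} at every node. A variant with a polynomial bonus, PUCT, is used in game-playing programs \citep{silver2017}.

\citet{kocsis2006} stated that, on a fixed tree, the average return of UCT has bias $O(\log T/T)$, and that the probability of recommending a wrong move decays polynomially. \citet{shah2022} observed that the proof is incomplete. It needs the returns of a subtree to concentrate exponentially, whereas the regret of UCB1 has polynomial tails \citep{audibert2009,fan2021}. They replaced the logarithmic bonus with a polynomial one and proved a bias of $O(T^{-1/2})$. \citet{dam2024} obtained the same rate with stochastic transitions and power-mean backups. \citet{chang2024} pointed out that $O(\log T/T)$ is available if one gives up the node rules and runs a single bandit over all policies. Other methods make the error probability very small by spending much of the budget on exploration \citep{feldman2014,xiao2019}. To our knowledge, two questions have remained open. Is the statement about UCT true? If it is not, what is the best rate that any node rules can achieve?

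The closest negative results concern the start of the search. \citet{coquelin2007} gave a comb-shaped tree with deterministic rewards in which each level of UCT passes on only a logarithmic number of its visits. The time needed to find the best leaf is then a tower of exponentials in the depth. \citet{orseau2024} corrected that argument and extended it to polynomial bonuses. On a fixed tree these bounds are constants, so they are compatible with logarithmic regret. Our lower bounds use the same comb, with noisy rewards and arbitrary node rules. \citet{arora2021} describe a related difficulty for a bandit algorithm whose arms are other bandit algorithms.

Our starting point is the forced exploration method of \citet{qi2023}. They alternate greedy pulls with pulls forced by an input sequence, which needs no information about the rewards. They bound the regret for a general sequence by an expression of the form $h_T+\sum_t e^{-h_t/m}$, where $h_t$ counts forced pulls. Forcing goes back to \citet{robbins1952}, and \citet{cowan2020} also allow arbitrarily slow schedules. We show that in a tree the same form of bound holds, with the schedule in the exponent \emph{composed with itself}. Since the schedule is free, we can then solve for the one that makes the sum converge. Table~\ref{tab} compares the resulting rates.

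\medskip
\noindent\textbf{Contributions } We study finite trees with maximizing, minimizing and chance nodes. Write $\varphi^{[H]}$ for the $H$-fold composition of $\varphi$. If every node explores about $\varphi(n)$ times in its first $n$ visits, we prove a regret bound of order
\[
\varphi(T)+\sum_{t\le T}\exp\big(-c\,\varphi^{[H]}(t)\big).
\]
Here $H$ counts the moves of one player only, so an alternating game with $D$ plies has $H=\lceil D/2\rceil$.

We prove a corresponding lower bound on every tree. It applies to all policies in which each node acts on the history of its own subtree. For $H\ge2$, a slowly varying rate $\psi$ is attainable for returns in $[0,1]$ exactly when $\liminf\psi^{[H]}(T)/\log T>0$. For rewards of unknown scale it is attainable exactly when this ratio tends to infinity. The versions of these conditions for $H=1$ are due to \citet{lai1985} and \citet{ashutosh2021}, respectively.

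Finally, we find the worst-case rates of UCT and the worst-case error probability of PUCT, up to constants in the exponent. Both statements about UCT fail on a tree with four Bernoulli leaves.

\begin{table}[t]
\centering
\caption{Bias of the root estimate on a fixed single-player tree of depth $H\ge2$.}
\label{tab}
\begin{tabular}{|l|c|c|}
\hline
Node rule & Bias & Source\\ \hline
UCT, as originally stated & $O(\log T/T)$ & \citet{kocsis2006}\\ \hline
Polynomial bonus & $O(T^{-1/2})$ & \citet{shah2022,dam2024}\\ \hline
UCT, worst case & $(\log^{[H-1]}T)^{-\Theta(1)}$ & Corollary~\ref{cor:uct}\\ \hline
Forcing, scale and depth unknown & $T^{-1+o(1)}$ & Corollary~\ref{cor:free}\\ \hline
Best rule, returns in $[0,1]$ & $O(L_H(T)/T)$, optimal & Corollary~\ref{cor:known}\\ \hline
\end{tabular}
\end{table}

\section{Problem Formulation}

\noindent\textbf{Trees and instances } A finite rooted tree $\mathcal T$ consists of max nodes, min nodes, chance nodes and leaves. Max and min nodes are \emph{decision nodes}, and each has at least two children. A simulation starts at the root and moves down. A decision node chooses a child. A chance node draws a reward and a child from a joint law. A leaf draws a reward and ends the simulation. Different draws are independent. The \emph{return} of a visit to $v$ is the sum of the rewards collected from $v$ downwards.

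An \emph{instance} specifies these laws, which the learner does not know. We assume that every reward has a finite moment generating function near zero. This includes all subgaussian rewards. An instance is \emph{normalized} if all returns lie in $[0,1]$. It is \emph{Bernoulli} if only leaves pay rewards and these are Bernoulli with means in $(0,1)$.

The value $V(v)$ of a leaf is its mean reward. At a chance node it is the mean of the reward plus the value of the child. At a max (min) node it is the largest (smallest) value of a child. The gap of a child $w$ of a decision node $v$ is $\Delta(w)=|V(v)-V(w)|$, and $w$ is \emph{suboptimal} if $\Delta(w)>0$. Ties are allowed.

Let $h_{\max}(v)$ and $h_{\min}(v)$ be the largest numbers of max nodes and of min nodes on a path from $v$ to a leaf, including $v$. The \emph{depth} is
\[
H=\max\{h_{\max}(\mathrm{root}),\,h_{\min}(\mathrm{root})\}\ge1 .
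\]

\noindent\textbf{Local policies } A policy is \emph{local} if the choice at each decision node $v$ depends only on private randomness and on what happened in the subtree of $v$ during the earlier visits to $v$. Rules may differ between nodes, may depend on $\mathcal T$, and may use any backup operator. A node is not told the budget $T$ or the number of simulations that went elsewhere. UCT, PUCT and the algorithms of \citet{shah2022} and \citet{dam2024} are local. As in those analyses, the tree is fixed.

Give each leaf and chance node an infinite stack of independent draws, and give each decision node a random seed. By induction from the leaves, the $n$-th visit to $v$ under a local policy is determined by the stacks and seeds in the subtree of $v$. It is therefore defined for every $n$, whether or not the search makes that many visits. Let $S_v(n)$ be the sum of the first $n$ returns of $v$. For a child $w$ of $v$, let $N_w(n)$ be the number of the first $n$ visits to $v$ that continue to $w$. Let $\hat\mu_w(n)=S_w(N_w(n))/N_w(n)$.

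\medskip
\noindent\textbf{Performance } The \emph{regret} $R_T$ is the expected sum of the gaps of all choices in the first $T$ simulations. Telescoping the values along each path gives
\begin{equation}\label{eq:bias}
\big|\E[S_{\mathrm{root}}(T)]/T-V(\mathrm{root})\big|\le R_T/T,
\end{equation}
with equality if there are no min nodes. The left side is the \emph{bias}. If the root is a decision node, the \emph{error probability} $e_T$ is the probability that its most visited child is suboptimal.

The instance is fixed as $T$ grows. Constants $c,C>0$ may depend on the instance and the policy, and may change from line to line. Logarithms are natural.

\section{Rewards of Unknown Scale}

\subsection{Forced Exploration}

A \emph{schedule} is a non-decreasing, unbounded function $\varphi:[0,\infty)\to[1,\infty)$ such that $\varphi(x)/x$ is non-increasing and tends to $0$. It is \emph{slowly varying} if $\varphi(\lambda x)/\varphi(x)\to1$ for every $\lambda>0$. We set $\varphi^{[0]}(x)=x$ and $\varphi^{[k+1]}=\varphi\circ\varphi^{[k]}$.

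Algorithm~\ref{alg} runs at each decision node. \citet{qi2023} specify the waiting times between forced pulls. We specify the number of pulls instead, as \citet{cowan2020} do, because this is the quantity that composes along a path.

\begin{algorithm}[h]
\caption{FE-Tree, at visit $n+1$ to a decision node $v$}
\label{alg}
\textbf{Input}: schedule $\varphi$
\begin{algorithmic}[1]
\IF{some child $w$ has $N_w(n)<\varphi(n)$}
\STATE Choose a child with the smallest $N_w(n)$.
\ELSE
\STATE Choose a child with the largest $\hat\mu_w(n)$, or the smallest if $v$ is a min node.
\ENDIF
\STATE Continue the simulation from that child, then update its count and its average return.
\end{algorithmic}
\end{algorithm}

The analysis uses two properties. We call a node rule \emph{$\varphi$-forcing} if there are deterministic constants $n_0$, $c_0\in(0,1]$ and $(C_\delta)_{\delta>0}$ such that the following hold for all $n\ge n_0$.
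\begin{itemize}
\item[(F1)] Every child has $N_w(n)\ge c_0\varphi(n)$.
\item[(F2)] If $w$ is chosen at visit $n+1$ while another child has an average that is better by at least $\delta$, then $N_w(n)\le C_\delta\varphi(n)$.
\end{itemize}

\noindent\textbf{Related to UCT and PUCT } An \emph{index rule} at a max node chooses, for all large $n$, a child that maximizes
\begin{equation}\label{eq:index}
\hat\mu_w(n)+\gamma_w\Big(\frac{\varphi(n)}{N_w(n)+d}\Big)^{\rho},
\qquad \gamma_w,\rho>0,\quad d\in\{0,1\}.
\end{equation}
At a min node it subtracts the bonus and minimizes. An unvisited child is given a fixed default average, and $1/0=\infty$. UCT has $\varphi(x)=\max\{1,\log x\}$, $\rho=1/2$ and $d=0$. PUCT with fixed positive priors has $\varphi(x)=\max\{1,\sqrt x\}$, $\rho=1$ and $d=1$. By Lemma~\ref{lem:forcing}, index rules are $\varphi$-forcing when rewards are bounded, and FE-Tree is $\varphi$-forcing on every instance.

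\subsection{Regret Analysis}

All proofs are given in full in the Appendix.

\begin{theorem}\label{thm:upper}
Let $\varphi$ be a schedule, and let every decision node use a $\varphi$-forcing rule. Then
\[
R_T\le C\varphi(T)+C\sum_{t=1}^{T}\exp\big(-c\,\varphi^{[H]}(t)\big),
\qquad
e_T\le C\exp\big(-c\,\varphi^{[H]}(T)\big).
\]
Moreover, every suboptimal child $w$ satisfies $\limsup_n N_w(n)/\varphi(n)\le C$ almost surely.
\end{theorem}

\noindent\textbf{Proof sketch } We treat the two tails of a node's average separately. A max node can look too good after $n$ visits only if the returns of some child exceed their value by a total of order $n$. It can look too bad when its best child looks too bad after about $\varphi(n)$ visits. Thus the lower tail is composed with $\varphi$ once for each max node on a path. In the same way, the upper tail is composed once for each min node.

\begin{corollary}[One schedule for all depths]\label{cor:free}
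Let $\varphi(x)=\exp\sqrt{\log\max\{x,e\}}$. On every instance of every finite tree, FE-Tree has $R_T=O(e^{\sqrt{\log T}})$. Its bias is at most $T^{-1+o(1)}$, and $e_T$ decays faster than every power of $T$.
\end{corollary}

A slower schedule suffices if the depth is known. Let $\Lambda$ be the generalized logarithm of \citet{clenshaw1984}, defined by $\Lambda(x)=x$ on $[0,1]$ and $\Lambda(x)=1+\Lambda(\log x)$ for $x>1$. Set $L_H=1$ on $[0,1]$ and
\begin{equation}\label{eq:root}
L_H(x)=\max\big\{1,\ \Lambda^{-1}\big(\Lambda(x)-1/H\big)\big\},\qquad x\ge1 .
\end{equation}
Lemma~\ref{lem:root} shows that $L_H$ is a slowly varying schedule and that $L_H^{[H]}(x)=\log x$ for large $x$. For $H\ge2$ it grows faster than every power of $\log x$.

\begin{corollary}[Root of the logarithm]\label{cor:root}
If $\varphi$ is a schedule with $\varphi/L_H\to\infty$, then FE-Tree has $R_T=O(\varphi(T))$ on every instance of depth $H$.
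\end{corollary}

\subsubsection*{Lower Bounds}

Fix any tree of depth $H$. By symmetry, assume that the path from the root to some leaf $z$ contains $H$ max nodes. Otherwise exchange the players and replace each leaf reward $r$ below by $1-r$. Number these nodes $v_H,\dots,v_1$ from the top, and put
\[
a_k=\frac18+\frac{k}{4H},\qquad 0\le k\le H .
\]
In the following instances only leaves pay rewards. Chance nodes on the path follow the path with probability one, and other chance nodes have fixed arbitrary laws.
\begin{itemize}
\item In $I_H$, the leaf $z$ is Bernoulli$(a_0)$. A leaf whose path leaves the path to $z$ at $v_k$ is Bernoulli$(a_k)$. All other leaves are Bernoulli$(7/8)$.
\item For $1\le k<H$, the instance $I_k$ equals $I_H$, except that leaves whose paths leave at some $v_j$ with $j>k$ are Bernoulli$(a_0)$.
\item For $0<\eta\le1/2$, the instance $J_\eta$ equals $I_H$, except that $z$ pays $1/(2\eta)$ with probability $\eta$ and a Bernoulli$(a_0)$ reward otherwise.
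\end{itemize}
All these instances have bounded rewards, and $I_1,\dots,I_H,J_{1/2}$ are Bernoulli.

\begin{theorem}\label{thm:lower}
Let $\varphi$ be a schedule and $A>0$. Suppose a local policy has $R_T\le A\varphi(T)$ on $I_1,\dots,I_H$ for all large $T$. Put $B=16H^2A$ and $\kappa=B\max\{1,B\}^{H-1}$. Then, for all large $T$,
\[
R_T(J_\eta)\ge\frac{T}{32}\exp\big(-2\eta\kappa\,\varphi^{[H]}(T)\big).
\]
If the root is $v_H$, then for all large $T$ every rule for recommending a child of the root errs with probability at least $\frac14\exp(-\kappa\varphi^{[H]}(T))$ on $I_H$ or on $J_{1/2}$.
\end{theorem}

\noindent\textbf{Proof sketch } The node $v_k$ cannot distinguish $I_H$ from $I_k$. In $I_k$ it lies on the optimal path, so it can send only $O(\varphi(n))$ of its first $n$ visits towards $z$. It behaves in the same way in $I_H$, where these restrictions compose. Hence $z$ is sampled $O(\varphi^{[H]}(T))$ times, and these samples may all fail to reveal $J_\eta$.

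\medskip
The second part matches the bound on $e_T$ in Theorem~\ref{thm:upper}. For $H=1$ this is the trade-off between cumulative and simple regret of \citet{bubeck2011}.

\begin{corollary}[Attainable rates, unknown scale]\label{cor:unknown}
Let $\mathcal T$ have depth $H$, and let $\psi$ be a slowly varying schedule. Some local policy has $R_T=O(\psi(T))$ on every instance on $\mathcal T$ if and only if
\[
\psi^{[H]}(T)/\log T\to\infty .
\]
In that case FE-Tree with schedule $\psi$ is such a policy.
\end{corollary}

\section{Rewards of Known Range}

\subsection{Replacing the Logarithm}

Corollary~\ref{cor:root} needs a diverging factor because the constant $c$ in Theorem~\ref{thm:upper} is unknown. On normalized instances we can make this constant universal by forcing more visits to children whose averages are close to the best. This is done by the index
\begin{equation}\label{eq:newuct}
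\hat\mu_w(n)\pm\sqrt{\varphi(n)/N_w(n)},
\end{equation}
with the plus sign at max nodes and the minus sign at min nodes.

\subsection{Regret Analysis}

\begin{theorem}\label{thm:endpoint}
Let $H\ge2$, and let $\varphi$ be a slowly varying schedule with $\varphi^{[H]}(x)\ge\log x$ for large $x$. If every decision node uses \eqref{eq:newuct}, then $R_T=O(\varphi(T))$ on every normalized instance of depth $H$.
\end{theorem}

\noindent\textbf{Proof sketch } At the last decision of each player, Hoeffding's inequality gives the exponent $(2-o(1))\varphi$. The unknown constants from higher nodes enter only the argument of $\varphi$, where slow variation removes them.

\begin{corollary}[Attainable rates, known range]\label{cor:known}
Let $\mathcal T$ have depth $H\ge2$, and let $\psi$ be a slowly varying schedule. Some local policy has $R_T=O(\psi(T))$ on every normalized instance on $\mathcal T$ if and only if
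\[
\liminf_{T\to\infty}\psi^{[H]}(T)/\log T>0 .
\]
In particular, $O(L_H(T))$ is attainable. A local policy with regret $o(L_H(T))$ on $I_1,\dots,I_H$ has regret $T^{1-o(1)}$ on $J_{1/2}$.
\end{corollary}

So no local policy has polylogarithmic regret on all Bernoulli instances once $H\ge2$. The next theorem shows what happens to the usual index rules.

\begin{theorem}\label{thm:index}
Let every decision node use an index rule \eqref{eq:index} with schedule $\varphi$. The following hold for all large $T$.
\begin{itemize}
\item[(a)] On $J_{1/2}$ we have $R_T\ge cT\exp(-C\varphi^{[H]}(T))$. If the root is $v_H$, then $e_T\ge c\exp(-C\varphi^{[H]}(T))$. The same bound holds if the child with the best average is recommended.
\item[(b)] Suppose all internal nodes are max nodes and the instance is Bernoulli with distinct means. If the second best leaf is not below the parent of the best leaf, then $R_T\ge cT\exp(-C\varphi^{[2]}(T))$.
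\end{itemize}
\end{theorem}

\begin{corollary}[Logarithmic schedule]\label{cor:uct}
Let $H\ge2$, and run UCT with any positive exploration constants. On every instance with bounded rewards, $R_T/T$ and $e_T$ are $O((\log^{[H-1]}T)^{-c})$. On $J_{1/2}$, the ratio $R_T/T$ is $\Omega((\log^{[H-1]}T)^{-C})$, and so is $e_T$ if the root is $v_H$.
\end{corollary}

\begin{corollary}[Square-root schedule]\label{cor:puct}
On every instance with bounded rewards, PUCT has $R_T=O(\sqrt T)$ and $e_T\le C\exp(-cT^{1/2^H})$. If the root is $v_H$, then $e_T=\exp(-\Theta(T^{1/2^H}))$ on $J_{1/2}$.
\end{corollary}

\begin{remark}
Take the single-player binary tree of depth two with leaf means $(3/8,3/8)$ and $(1/4,9/16)$. This is $J_{1/2}$. The bias and the error probability of UCT are both at least $(\log T)^{-C}$ for large $T$, which contradicts both statements of \citet{kocsis2006}. The failure is typical. Draw the leaf means of a complete single-player $K$-ary tree of depth $H\ge2$ independently and uniformly from $(0,1)$. Then Theorem~\ref{thm:index}(b) applies with probability $1-(K-1)/(K^H-1)$. A pathwise form of the original statement does hold: by Theorem~\ref{thm:upper}, UCT almost surely makes $O(\log T)$ suboptimal choices.
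\end{remark}

\section{Conclusion}

When each node of a search tree explores according to its own visit count, the schedules compose along paths. The optimal regret is then an $H$-th compositional root of the logarithm. Forced exploration reaches this rate up to a diverging factor without knowing the reward scale, and that factor is necessary. Our bounds concern a fixed instance as $T$ grows, and their constants can be very large in deep trees. The lower bounds rely on locality. They do not apply when nodes are given the budget or the global simulation count.

\appendix
\section*{Appendix}

We first prove five lemmas. Throughout, $K$ is the number of children of the node under discussion.

\begin{lemma}\label{lem:sched}
Let $\varphi$ be a schedule and $k\ge0$. Then $\varphi^{[k]}(\lambda x)\ge\lambda\varphi^{[k]}(x)$ for $0<\lambda\le1$, and the reverse inequality holds for $\lambda\ge1$. Also $\varphi^{[k+1]}=o(\varphi^{[k]})$. If $\varphi$ is slowly varying, then $\varphi(x)=x^{o(1)}$ and $\varphi^{[k]}$ is slowly varying for $k\ge1$.
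\end{lemma}

\begin{proof}
For $k=1$ the inequalities say that $\varphi(x)/x$ is non-increasing. They extend to all $k$ by induction and monotonicity. The next claim follows from $\varphi(y)/y\to0$ at $y=\varphi^{[k]}(x)\to\infty$.

If $\varphi$ is slowly varying, then $\log\varphi(2^{j+1})-\log\varphi(2^j)\to0$. Hence $\log\varphi(2^j)=o(j)$ and $\varphi(x)=x^{o(1)}$. Finally, for $\lambda\le1$,
\[
\varphi^{[k]}(x)\ge\varphi^{[k]}(\lambda x)\ge\varphi\big(\lambda\varphi^{[k-1]}(x)\big)=(1-o(1))\varphi^{[k]}(x).\qedhere
\]
\end{proof}

\begin{lemma}\label{lem:root}
$L_H$ is a slowly varying schedule, and $L_H^{[H]}(x)=\log x$ for large $x$. If $H\ge2$, then $L_H(x)/(\log x)^p\to\infty$ for every $p$.
\end{lemma}

\begin{proof}
We have $\Lambda'=1$ on $[0,1]$ and $\Lambda'(x)=\Lambda'(\log x)/x$ for $x\ge1$. Induction over the intervals $[1,e],[e,e^e],\dots$ shows that $\Lambda'$ is continuous, positive and non-increasing. Also $\Lambda$ is unbounded. So $L_H$ is non-decreasing and unbounded. For large $x$, applying $L_H$ lowers $\Lambda$ by $1/H$, and applying $\log$ lowers it by $1$. Thus, for large $x$,
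\[
L_H^{[H]}(x)=\log x,\qquad \log L_H(x)=L_H(\log x).
\]
Put $y=L_H(x)$. Where $y>1$ we have $y<x$, and differentiation gives
\begin{equation}\label{eq:elastic}
\frac{d\log y}{d\log x}=\frac{x\Lambda'(x)}{y\Lambda'(y)}=\frac{\Lambda'(\log x)}{\Lambda'(\log y)}\le1 .
\end{equation}
Hence $L_H(x)/x$ is non-increasing and has a limit $q$. The ratio $(\log x)/x$ is a product of $H$ such ratios, so $q^H=0$. Therefore $L_H$ is a schedule.

For $y\ge e$, one more use of the recursion for $\Lambda'$ bounds the derivative in \eqref{eq:elastic} by $\log y/\log x$. This equals $L_H(\log x)/\log x$ for large $x$, and so tends to $0$. Thus $L_H$ is slowly varying. If $H\ge2$, Lemma~\ref{lem:sched} gives $\log x=L_H^{[H-1]}(y)=y^{o(1)}$, which is the last claim.
\end{proof}

\begin{lemma}\label{lem:forcing}
FE-Tree is $\varphi$-forcing on every instance. An index rule is $\varphi$-forcing on every instance with bounded rewards.
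\end{lemma}

\begin{proof}
For FE-Tree, (F2) holds with $C_\delta=1$. For (F1), consider the visits $t+1$ with $n/2\le t<n$. Whenever the smallest count is below $\varphi(n/2)$ at such a visit, a child with the smallest count is chosen. This can happen at most $K\lceil\varphi(n/2)\rceil=o(n)$ times. So, for large $n$, all counts reach $\varphi(n/2)\ge\varphi(n)/2$ by visit $n$.

For an index rule, a child as in (F2) must have a bonus of at least $\delta$. This gives $N_w(n)\le(\gamma_w/\delta)^{1/\rho}\varphi(n)$. For (F1), let all averages lie in an interval of length $b$. Some child $u$ has $N_u(n)\ge n/K$. Let $t+1\le n$ be the last visit at which it was chosen. For large $n$ we have $t\ge N_u(t)\ge n/(2K)$, and the bonus of $u$ at that visit is at most $1$. Every other bonus is then at most $b+1$. Hence, for every child $w$,
\[
N_w(n)+d\ge\Big(\frac{\gamma_w}{b+1}\Big)^{1/\rho}\varphi(t)\ge\Big(\frac{\gamma_w}{b+1}\Big)^{1/\rho}\frac{\varphi(n)}{2K}.
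\]
Since $\varphi(n)\to\infty$, this gives (F1).
\end{proof}

Let $Z_v(m)=S_v(m)-mV(v)$. For $\varepsilon,x>0$ define
\begin{align*}
B_v^-(\varepsilon,x)&=\{\exists m:\ Z_v(m)<-\varepsilon\max\{m,x\}\},\\
B_v^+(\varepsilon,x)&=\{\exists m:\ Z_v(m)>\varepsilon\max\{m,x\}\},
\end{align*}
and let $p_v^\pm(\varepsilon,x)$ be their probabilities. These events cover all $m$ at once, so they can be applied at random visit counts.

\begin{lemma}\label{lem:dev}
Let every decision node use a $\varphi$-forcing rule. For every node $v$ and every $\varepsilon>0$ there are $c,C$ such that, for all $x>0$,
\[
p_v^-(\varepsilon,x)\le C\exp\big(-c\,\varphi^{[h_{\max}(v)]}(x)\big),\qquad
p_v^+(\varepsilon,x)\le C\exp\big(-c\,\varphi^{[h_{\min}(v)]}(x)\big).
\]
\end{lemma}

\begin{proof}
Negating the rewards and exchanging the players swaps the two claims, so we prove the first. It suffices to treat large $x$, since $C$ can be increased. We show that, for some $\delta\in(0,1)$ depending on $v$ and $\varepsilon$,
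\begin{align}
p_v^-(\varepsilon,x)&\le Ce^{-cx}+\sum_wp_w^-(\delta,x)
&&\text{if $v$ is not a max node},\label{eq:rec1}\\
p_v^-(\varepsilon,x)&\le Ce^{-cx}+\sum_wp_w^-(\delta,x)+p_{w^*}^-\big(\delta,c_0\delta\varphi(x)\big)
&&\text{if $v$ is a max node}.\label{eq:rec2}
\end{align}
The sums run over the children of $v$, and $w^*$ is an optimal child. The lemma then follows by induction from the leaves and Lemma~\ref{lem:sched}. Indeed, if $v$ is a max node with $h_{\max}(v)=h$, its children have $h_{\max}\le h-1$, and $\varphi^{[h-1]}(c_0\delta\varphi(x))\ge c_0\delta\varphi^{[h]}(x)$.

\emph{Leaves and chance nodes.} Here
\[
Z_v(m)=Y(m)+\sum_wZ_w(N_w(m)).
\]
The term $Y(m)$ is a sum of $m$ independent copies of the centered variable ``reward plus value of the child minus $V(v)$''. At a leaf the child terms are absent. For small $\theta>0$ we have $\E e^{-\theta Y(m)}\le e^{C\theta^2m}$. Taking $\theta$ small compared with $\delta$ gives
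\[
\Prb\big(Y(m)<-\delta\max\{m,x\}\big)\le e^{-c\max\{m,x\}} .
\]
The sum of these bounds over $m$ is at most $Ce^{-cx}$, with new constants. Since $N_w(m)\le m$, \eqref{eq:rec1} holds for any $\delta\le\varepsilon/(K+1)$.

\emph{Min nodes.} Every child has $V(w)\ge V(v)$. So $Z_v(m)\ge\sum_wZ_w(N_w(m))$, and \eqref{eq:rec1} holds for any $\delta\le\varepsilon/K$.

\emph{Max nodes.} Let $\bar\Delta$ be the largest gap of a child. Choose $\delta$ with $K(3+2\bar\Delta)\delta\le\varepsilon$. Consider three events.
\begin{itemize}
\item[(i)] $B_w^-(\delta,x)$ occurs for no child $w$.
\item[(ii)] For every child $w$ and every $i$, the $i$-th return of $w$ is at least $V(v)-\delta\max\{i,x\}$.
\item[(iii)] $B_{w^*}^-(\delta,c_0\delta\varphi(x))$ does not occur.
\end{itemize}
The $i$-th return of $w$ is a sum of at most $|\mathcal T|$ rewards, each at a position at most $i$ in its stack. For large $x$, event (ii) therefore holds if, for all $j$, the $j$-th reward of every stack has absolute value at most $\delta\max\{j,x\}/(2|\mathcal T|)$. Rewards have exponential tails, so (ii) fails with probability at most $Ce^{-cx}$.

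Assume (i)--(iii). Fix $m$ and a child $w$, and put $M=\max\{m,x\}$ and $N=N_w(m)$. Suppose first that $N\le\delta M+1$. Then $N\le2\delta M$ for large $x$, and (i) gives
\[
S_w(N)-NV(v)=Z_w(N)-N\Delta(w)\ge-(1+2\bar\Delta)\delta M .
\]
Suppose next that $N>\delta M+1$. Let $t+1\le m$ be the visit at which $w$ was chosen for the $N$-th time. Then $t\ge N_w(t)=N-1>\delta M\ge\delta x$. By (F1),
\[
N_{w^*}(t)\ge c_0\varphi(\delta x)\ge c_0\delta\varphi(x),
\]
so (iii) gives $\hat\mu_{w^*}(t)\ge V(v)-\delta$. For large $x$ we also have $N_w(t)>\delta M>C_\delta\varphi(M)\ge C_\delta\varphi(t)$. Hence (F2) gives
\begin{equation}\label{eq:last}
\hat\mu_w(t)\ge V(v)-2\delta .
\end{equation}
This bounds the first $N-1$ returns of $w$, and (ii) bounds the last one. Together they give $S_w(N)-NV(v)\ge-3\delta M$.

Summing over the children gives $Z_v(m)\ge-\varepsilon M$ for every $m$. This proves \eqref{eq:rec2}.
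\end{proof}

\begin{lemma}\label{lem:couple}
Let instances $I$ and $J$ differ only at a leaf $z$, whose law is $\nu$ in $I$ and $(1-\eta)\nu+\eta\nu'$ in $J$. Let $E$ be an event determined by the first $T$ simulations and the random seeds, on which $z$ is visited at most $x$ times. Then $\Prb_J(E)\ge(1-\eta)^x\,\Prb_I(E)$.
\end{lemma}

\begin{proof}
Use the same stacks and seeds in both instances. For $J$, independently replace each entry in the stack of $z$ by a draw from $\nu'$ with probability $\eta$. With probability at least $(1-\eta)^x$, independently of the run in $I$, none of the first $\lfloor x\rfloor$ entries is replaced. If this happens and $E$ occurs in $I$, the first $T$ simulations of the two runs coincide.
\end{proof}

\section*{Proof of Theorem \ref{thm:upper}}

Let $v$ be a max node with a suboptimal child $w$ and an optimal child $w^*$. Min nodes are symmetric. Put $\delta=\Delta(w)/4$. Suppose $w$ is chosen at visit $n+1$, where $n\ge n_0$. By (F2), at least one of the following holds:
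\begin{equation}\label{eq:three}
N_w(n)\le C_\delta\varphi(n),\qquad
\hat\mu_{w^*}(n)<V(w^*)-\delta,\qquad
\hat\mu_w(n)>V(w)+\delta .
\end{equation}
The first case accounts for at most $C_\delta\varphi(T)+1$ choices of $w$ among the first $T$ visits. By (F1), the second implies $B_{w^*}^-(\delta,c_0\varphi(n))$. The third implies $B_w^+(\delta,s)$ with $s=N_w(n)\ge1$, and each value of $s$ belongs to at most one choice of $w$. Therefore
\begin{equation}\label{eq:count}
\E N_w(T)\le n_0+1+C_\delta\varphi(T)+\sum_{n=1}^Tp_{w^*}^-\big(\delta,c_0\varphi(n)\big)+\sum_{s=1}^Tp_w^+(\delta,s).
\end{equation}
We have $h_{\max}(w^*)\le H-1$ and $h_{\min}(w)\le H$. By Lemmas~\ref{lem:sched} and~\ref{lem:dev}, both sums are at most $C\sum_{t\le T}\exp(-c\varphi^{[H]}(t))$. Every node receives at most $T$ visits in $T$ simulations. Hence $R_T\le\sum_w\Delta(w)\,\E N_w(T)$, where the sum runs over all suboptimal children in the tree. This proves the regret bound.

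Now let $v$ be the root, and suppose $w$ is its most visited child. For large $T$, the last visit $n+1$ at which $w$ was chosen satisfies $n\ge N_w(n)\ge T/(2K)>C_\delta\varphi(T)$. So the second or third case of \eqref{eq:three} holds. This has probability at most
\[
p_{w^*}^-\big(\delta,c_0\varphi(T/(2K))\big)+p_w^+\big(\delta,T/(2K)\big)\le C\exp\big(-c\,\varphi^{[H]}(T)\big).
\]
Summing over the suboptimal children of the root bounds $e_T$.

Finally, letting $x\to\infty$ in Lemma~\ref{lem:dev} shows that $Z_u(m)/m\to0$ almost surely at every node $u$. By (F1), all counts tend to infinity. So, almost surely, the second and third cases of \eqref{eq:three} hold for only finitely many $n$. It follows that $\limsup_nN_w(n)/\varphi(n)\le C_\delta$. \qed

\section*{Proof of Corollaries \ref{cor:free} and \ref{cor:root}}

If $\varphi^{[H]}(t)/\log t\to\infty$, the series in Theorem~\ref{thm:upper} converges for every $c>0$. Then $R_T=O(\varphi(T))$, and $e_T$ decays faster than every power of $T$. It remains to check this condition.

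In Corollary~\ref{cor:free}, we have $\varphi^{[H]}(t)=\exp((\log t)^{1/2^H})$ for $t\ge e$, which outgrows $\log t$. The bias bound follows from \eqref{eq:bias}.

In Corollary~\ref{cor:root}, put $y=L_H^{[H-1]}(t)$. For large $t$ we have $\varphi^{[H-1]}(t)\ge y$. Hence $\varphi^{[H]}(t)/\log t\ge\varphi(y)/L_H(y)\to\infty$. \qed

\section*{Proof of Theorem \ref{thm:lower}}

Let $M_k(n)$ be the number of the first $n$ visits to $v_k$ that continue along the path to $z$.

In $I_k$, the child of $v_k$ on the path has value $a_{k-1}$, and its other children have value $a_k$. All ancestors of $v_k$ have value $a_k$. Their children off the path have value $a_0$ at max nodes and $7/8$ at min nodes. So a simulation pays a gap of at least $1/(4H)$ if it misses $v_k$, and also if it continues from $v_k$ along the path.

Run $2n$ simulations in $I_k$. If $v_k$ is visited at least $n$ times, then at least $M_k(n)$ simulations continue from $v_k$ along the path. Otherwise more than $n\ge M_k(n)$ simulations miss $v_k$. In both cases the sum of the gaps is at least $M_k(n)/(4H)$. Hence, for large $n$,
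\begin{equation}\label{eq:local}
\E_{I_H}M_k(n)=\E_{I_k}M_k(n)\le4H\,R_{2n}(I_k)\le8HA\,\varphi(n).
\end{equation}
The equality holds because the policy is local and $I_k$ agrees with $I_H$ on the subtree of $v_k$.

Put $x_H=T$ and $x_{k-1}=B\varphi(x_k)$. All $x_k$ tend to infinity with $T$, and Lemma~\ref{lem:sched} gives $x_0\le\kappa\varphi^{[H]}(T)$. By \eqref{eq:local} and Markov's inequality, for large $T$,
\[
\Prb_{I_H}\big(M_k(\lfloor x_k\rfloor)>x_{k-1}\big)\le\frac1{2H},\qquad k=1,\dots,H .
\]
Let $E$ be the event that $z$ is visited at most $x_0$ times in $T$ simulations. Each $M_k$ is non-decreasing, so $E$ occurs whenever none of these $H$ events does. Thus $\Prb_{I_H}(E)\ge1/2$. Lemma~\ref{lem:couple} and the inequality $1-\eta\ge e^{-2\eta}$ give
\[
\Prb_{J_\eta}(E)\ge\tfrac12\exp\big(-2\eta\kappa\,\varphi^{[H]}(T)\big).
\]

In $J_\eta$, the mean of $z$ is $1/2+(1-\eta)/8\in[9/16,5/8]$. This lies between $a_H=3/8$ and $7/8$, so it is the value of every node on the path. Every simulation that misses $z$ pays a gap of at least $1/8$. On $E$ there are at least $T-x_0\ge T/2$ such simulations for large $T$. This proves the regret bound.

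Suppose now that the root is $v_H$. Its child on the path is suboptimal in $I_H$ and is the only optimal child in $J_{1/2}$. Let $F$ be the event that another child is recommended. If the error probability in $I_H$ is below $1/4$, then $\Prb_{I_H}(E\cap F)\ge1/4$. Lemma~\ref{lem:couple} then gives $\Prb_{J_{1/2}}(F)\ge\frac14\exp(-\kappa\varphi^{[H]}(T))$. \qed

\section*{Proof of Corollary \ref{cor:unknown}}

If the ratio tends to infinity, the series in Theorem~\ref{thm:upper} converges, so FE-Tree has regret $O(\psi(T))$. Conversely, suppose a local policy has regret $O(\psi(T))$ on every instance. Theorem~\ref{thm:lower} applies with a constant $\kappa$ that does not depend on $\eta$. By Lemma~\ref{lem:sched}, $R_T(J_\eta)\le T^{o(1)}$. Taking logarithms in Theorem~\ref{thm:lower} gives
\begin{equation}\label{eq:nec}
\liminf_{T\to\infty}\frac{\psi^{[H]}(T)}{\log T}\ge\frac1{2\eta\kappa}.
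\end{equation}
Now let $\eta\to0$. \qed

\section*{Proof of Theorem \ref{thm:endpoint}}

The rule is $\varphi$-forcing by Lemma~\ref{lem:forcing}. We claim that, for every node $v$, every $\varepsilon>0$ and every $h\ge\max\{1,h_{\max}(v)\}$,
\begin{equation}\label{eq:sharp}
p_v^-(\varepsilon,x)\le\exp\big(-(2-o(1))\varphi^{[h]}(x)\big)\qquad\text{as }x\to\infty .
\end{equation}
By Lemma~\ref{lem:sched}, it suffices to treat the smallest such $h$, and terms $Ce^{-cx}$ are negligible. We use induction from the leaves.

If $v$ is not a max node, the claim follows from \eqref{eq:rec1}. If $v$ is a max node with $h=h_{\max}(v)\ge2$, it follows from \eqref{eq:rec2}, because slow variation gives
\[
\varphi^{[h-1]}\big(c_0\delta\varphi(x)\big)=(1-o(1))\varphi^{[h]}(x).
\]

It remains to treat a max node $v$ with no max node below it. Whatever the min nodes choose, each return of an optimal child $w^*$ has conditional mean at least $V(w^*)=V(v)$, given the earlier visits to $w^*$. These returns lie in $[0,1]$. Take $\delta$ as in the max node case of Lemma~\ref{lem:dev}, and put $y=\varphi(\delta x)$. The Azuma--Hoeffding inequality gives
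\[
\Prb\Big(\exists s\ge1:\ \frac{S_{w^*}(s)}s+\sqrt{\frac ys}<V(v)-\delta\Big)
\le\sum_{s\ge1}e^{-2s(\delta+\sqrt{y/s})^2}
\le e^{-2y}\sum_{s\ge1}e^{-2s\delta^2}.
\]
In the proof of Lemma~\ref{lem:dev}, replace (iii) by the complement of this event. Event (iii) was used only to obtain \eqref{eq:last}, at a visit $t+1\le M$ where $w$ is chosen and $t\ge N_w(t)>\delta M$. At that visit $\varphi(t)\ge y$, so the index of $w^*$ is at least $V(v)-\delta$. The index of $w$ is no smaller. The bonus of $w$ is at most $\sqrt{\varphi(M)/(\delta M)}\le\delta$ for large $x$. Hence \eqref{eq:last} still holds, and
\[
p_v^-(\varepsilon,x)\le Ce^{-cx}+\sum_wp_w^-(\delta,x)+Ce^{-2\varphi(\delta x)} .
\]
The children have $h_{\max}=0$, so $p_w^-(\delta,x)\le Ce^{-cx}$. Also $\varphi(\delta x)=(1-o(1))\varphi(x)$. This proves \eqref{eq:sharp}. By symmetry, the same bound holds for $p_v^+$ when $h\ge\max\{1,h_{\min}(v)\}$.

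Now use these bounds in \eqref{eq:count}, with $h=H-1\ge1$ for $w^*$ and $h=H$ for $w$. By slow variation, the $t$-th term of each sum is at most
\[
\exp\big(-(2-o(1))\varphi^{[H]}(t)\big)\le t^{-2+o(1)} .
\]
Both sums are bounded, so $R_T=O(\varphi(T))$. \qed

\section*{Proof of Corollary \ref{cor:known}}

Suppose the lower limit is positive. For $\lambda\ge1$, the function $\varphi=\lambda\psi$ is a slowly varying schedule with $\varphi^{[H]}\ge\lambda\psi^{[H]}$. Theorem~\ref{thm:endpoint} applies when $\lambda$ is large enough. For the converse, \eqref{eq:nec} with $\eta=1/2$ uses only normalized instances. By Lemma~\ref{lem:root}, $\psi=L_H$ satisfies the condition.

If the regret is $o(L_H(T))$ on $I_1,\dots,I_H$, then Theorem~\ref{thm:lower} applies with $\varphi=L_H$ and every $A>0$. It gives $R_T(J_{1/2})\ge T^{1-\kappa}/32$ for large $T$, and $\kappa\to0$ as $A\to0$. \qed

\section*{Proof of Theorem \ref{thm:index}}

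Let $I$ be an instance with bounded rewards. Let $z$ be a leaf whose path contains at least $k\ge1$ suboptimal children. For each such child $w$, the almost sure part of Theorem~\ref{thm:upper} gives
\[
\Prb_I\big(N_w(\lfloor x\rfloor)\le C\varphi(x)\big)\to1\qquad\text{as }x\to\infty .
\]
Apply this to $k$ of these children in order from the top, at $x=T$, then $x=C\varphi(T)$, and so on. No node passes on more visits than it receives. By Lemma~\ref{lem:sched}, for a suitable $C$ the event
\[
E=\{z\text{ is visited at most }C\varphi^{[k]}(T)\text{ times in }T\text{ simulations}\}
\]
satisfies $\Prb_I(E)\to1$. On $E$, at least $T/2$ simulations miss $z$ when $T$ is large.

(a) Take $I=I_H$ and $k=H$. Lemma~\ref{lem:couple} gives $\Prb_{J_{1/2}}(E)\ge c\exp(-C\varphi^{[H]}(T))$. Each simulation that misses $z$ pays at least $1/8$ in $J_{1/2}$, which proves the regret bound.

If the root is $v_H$, its child on the path is suboptimal in $I_H$. The count of this child is almost surely $o(T)$, and the averages of all children converge to their values. So, with probability tending to one in $I_H$, this child has neither the largest count nor the best average. Intersect this event with $E$ and apply Lemma~\ref{lem:couple} again.

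(b) Let $J$ be the given instance, with best leaf $z$ of mean $\mu$ and second best leaf $z'$ of mean $\mu'$. Let $I$ equal $J$, except that $z$ always pays $0$. In $I$, the leaf $z$ is a suboptimal child of its parent, since its siblings have positive values. At the node where the paths to $z$ and $z'$ separate, the child towards $z$ is also suboptimal, because $z'$ is the unique best leaf of $I$. By assumption these two children are different, so we may take $k=2$.

Lemma~\ref{lem:couple}, with $\eta=\mu<1$ and $\nu'$ the point mass at $1$, gives $\Prb_J(E)\ge c\exp(-C\varphi^{[2]}(T))$. In $J$, each simulation that misses $z$ pays gaps that sum to at least $\mu-\mu'$. \qed

\section*{Proof of Corollaries \ref{cor:uct} and \ref{cor:puct}}

For UCT and large $t$, we have $\exp(-c\varphi^{[H]}(t))=(\log^{[H-1]}t)^{-c}$. Splitting the sum in Theorem~\ref{thm:upper} at $\sqrt T$ bounds it by
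\[
\sqrt T+T\big(\log^{[H-1]}\sqrt T\big)^{-c}=O\big(T(\log^{[H-1]}T)^{-c}\big).
\]
For PUCT, we have $\varphi^{[H]}(t)=t^{1/2^H}$, and the series converges. In both cases the upper bounds follow from Lemma~\ref{lem:forcing} and Theorem~\ref{thm:upper}. The lower bounds follow from Theorem~\ref{thm:index}(a). \qed

\end{document}
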